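\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Supp}{Supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Best Subset Selection Is NP-Hard on Every Wide,\\ Well-Conditioned Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$L_0$-regularized least squares is NP-hard, but the known reductions construct special design matrices. This leaves open whether the conditions on the design used in high-dimensional statistics permit fast exact algorithms. We show that these conditions in fact imply hardness. There is an absolute constant $c>0$ with the following property. Take \emph{any} $n\times p$ design with unit columns whose sparse eigenvalues of order $n^{1-c}$ lie in $[1/\Lambda,\Lambda]$, where $\Lambda\le n^c$, $p\ge3\Lambda n$ and $n$ is large. Then every binary quadratic problem on $n^{c}$ variables can be embedded in best subset selection on that design, to inverse polynomial accuracy, by choosing only the response. For polynomially large $p$, finding a global minimizer on that design is therefore NP-hard under randomized reductions. So is finding any full swap inescapable minimum, as defined by Hazimeh and Mazumder, even at the first level of their hierarchy. Fixed $L_1$ and $L_2$ penalties do not change this. On the same instances, exponentially many points pass the partial swap test at every level. The results extend to Gaussian designs with well-conditioned covariance and $p\ge n^{1-c}$. For the pure $L_0$ penalty and $p=n^{1+o(1)}$, global minimization is also hard on a small random perturbation of an arbitrary design. The hard responses depend on the design, and the results concern optimization rather than statistical accuracy.
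\end{abstract}

\section{Introduction}
Selecting a few variables out of many is a basic task in regression. Given a design $X\in\R^{n\times p}$ with columns of unit length and a response $y\in\R^n$, its most direct formulation is
\begin{equation}\label{eq:main}
\min_{\beta\in\R^p}\ F(\beta)=\tfrac12\|y-X\beta\|^2+\lambda_0\|\beta\|_0+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2,
\end{equation}
where $\lambda_0>0$ and $\lambda_1,\lambda_2\ge0$. Mixed integer optimization can solve sizable instances of Problem~\eqref{eq:main} \cite{BKM}. Hazimeh and Mazumder \cite{HM} sought solutions of similar quality at the cost of the Lasso. They introduced a hierarchy of optimality conditions, based on partial and full swaps of variables, together with algorithms that reach each level.

The NP-hardness of Problem~\eqref{eq:main} \cite{Nat} says little about the limits of this program, because the reduction gets to choose $X$. A statistician is handed a design, and the usual theory assumes that its small sets of columns are well conditioned \cite{CT,ZH}. One could hope that such an assumption makes Problem~\eqref{eq:main} tractable, or at least that a Gaussian design does.

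We show that when $p$ is a large enough multiple of $n$, \emph{every} design whose column sets of nearly linear size are well conditioned is hard. The reason is refitting. Suppose that a set $S$ of variables has coefficients so large that it is always selected, and that variables $a$ and $b$ lie at the selection threshold. Once the coefficients on $S$ are refitted, $a$ and $b$ interact through their partial correlation, which is roughly
\[
\langle X_a,X_b\rangle-\sum_{j\in S}\langle X_a,X_j\rangle\langle X_j,X_b\rangle .
\]
The first term is typically of size $n^{-1/2}$ and each summand is of size $n^{-1}$. By selecting much more than $\sqrt n$ columns according to the signs of the summands, we can prescribe the interaction. We prove that this can be done for many pairs at once on any such design.

\textbf{Current Landscape and Related Work:} Earlier results fall into three groups.
\begin{itemize}[leftmargin=*]
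\item \textbf{Hardness on constructed designs:} Natarajan's theorem \cite{Nat} has been strengthened to hardness of approximation \cite{FKT}, and to bounds in terms of the coherence \cite{Civ} or the restricted condition number \cite{LMW}. The closest precedent is \cite{ZWJ}, which fixes one design for each size and encodes the instance in the response, as \cite{BN} had done for linear codes. These papers show that hard designs exist, and many of them obtain far larger approximation gaps than we do. Our reduction takes the design as an input.
\item \textbf{Hardness on random designs:} For Gaussian designs with too few observations, \cite{GZ} exhibit barriers to local search. Under lattice assumptions, \cite{GVV} prove hardness for ill-conditioned Gaussian designs, and for well-conditioned ones when the signal is not identifiable. Our reduction starts from an NP-complete problem and works at sparsity levels where the signal is easy to recover.
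\item \textbf{Tractable designs:} Exact polynomial-time algorithms are known for certain sparse designs and sparse correlation graphs \cite{DK,DDW}. If the aim is only prediction and the support is random, efficient algorithms exist for essentially arbitrary designs \cite{CMS}.
\end{itemize}
We use Welch's bound \cite{Wel}, dependent random choice \cite{FS}, and dual vectors of the kind constructed in \cite{CT}. Creating an interaction by eliminating auxiliary variables is also the idea behind mediator gadgets in Hamiltonian complexity \cite{OT}. There the reduction designs the mediators, whereas here they must be found among the given columns.

\textbf{Contributions:}
\begin{enumerate}[leftmargin=*]
\item We define a class of \emph{regular} designs that includes all wide designs with bounded sparse eigenvalues of nearly linear order. On each of them, Problem~\eqref{eq:main} can approximately reproduce the whole landscape of any polynomially smaller binary quadratic problem (Theorem~\ref{thm:embed}).
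\item We deduce NP-hardness, under randomized reductions, of finding a global minimizer or a full swap minimum of any order on these designs. For the pure $L_0$ penalty and $p$ close to $n$, hardness of global minimization extends to perturbations of arbitrary designs (Theorems~\ref{thm:clique} and~\ref{thm:hard}).
\item On every regular design, we give responses for which partial swaps of unlimited size do not force global optimality.
\item Under the randomized exponential time hypothesis, the pure $L_0$ problem stays hard on Gaussian designs when $y$ follows a sparse linear model with Gaussian noise, at a penalty within a polylogarithmic factor of the usual $\sigma^2\log p$ (Theorem~\ref{thm:noise}).
\end{enumerate}
These results have three limits. The response, or the true coefficient vector, is chosen after seeing $X$. The relative gaps in objective value are inverse polynomial, so good approximate solutions and accurate estimators are not ruled out. Finally, the exponents are not optimized and the statements are asymptotic.

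\subsection{Notation}
We write $[p]=\{1,\dots,p\}$ and $G=X^TX$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|v\|_Q^2=v^TQv$, $\one_T$ is the indicator vector of $T$, and $\sign(0)=0$. The \emph{sparse eigenvalues of order $K$} are the eigenvalues of the matrices $G_{DD}$ with $|D|\le K$.

The penalties are fixed rationals and all inputs are rational. Random inputs are rounded with exponentially small error, with unit columns rounded to rational unit vectors. Constants in $O(\cdot)$ are absolute in the proof of Theorem~\ref{thm:embed}. All proofs are in the appendix.

\section{Optimality Conditions and Regular Designs}

\subsection{Classes of Minima}
We use three of the classes in \cite{HM}. Let $k\ge1$.
\begin{itemize}[leftmargin=*]
\item \textbf{CW minima:} No change to a single coordinate lowers $F$.
\item \textbf{PSI($k$) minima (partial swaps):} The point minimizes the convex part of $F$ over its own support. In addition, $F$ cannot be lowered by zeroing at most $k$ nonzero coordinates and assigning arbitrary values to at most $k$ zero coordinates, with the rest unchanged.
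\item \textbf{FSI($k$) minima (full swaps):} $F$ cannot be lowered by such a swap even if the retained coordinates also take arbitrary values.
\end{itemize}
In a full swap the retained coordinates may become zero, both in \cite[Definition 4]{HM} and in the integer program given there. Hence $\beta^*$ is an FSI($k$) minimum exactly when
\begin{equation}\label{eq:fsi}
F(\beta^*)\le F(\beta)\quad\text{whenever}\quad|\Supp(\beta)\setminus\Supp(\beta^*)|\le k .
\end{equation}
Global minimizers are FSI($k$) minima, which are FSI(1) minima, which are CW minima. Remark~\ref{rem:bounded} treats the variant that also limits the number of deletions.

\subsection{Regular Designs}
Good conditioning alone cannot imply hardness, since orthogonal designs are easy. We also need many small correlations.

\begin{definition}[Regular design]\label{def:reg}
Let $R$ and $N$ be positive integers with $n/R\le N\le p$. A design with unit columns is $(R,N)$-regular if
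\begin{enumerate}[label=(\roman*)]
\item its sparse eigenvalues of order $\lceil N/R\rceil$ lie in $[1/R,R]$;
\item $\sum_{i,j\in[N],\,i\ne j}|G_{ij}|\ge N^{3/2}/R$.
\end{enumerate}
\end{definition}

For wide designs, the second condition comes for free.

\begin{lemma}\label{lem:wide}
Suppose that the sparse eigenvalues of order $K$ lie in $[1/\Lambda,\Lambda]$ and that $p\ge3\Lambda n$. Then $X$ is $(R,\lceil2\Lambda n\rceil)$-regular for every integer $R\ge3\Lambda n/K$.
\end{lemma}

For Gaussian designs, sampling fluctuations supply the correlations, even when $p<n$.

\begin{lemma}\label{lem:gauss}
Draw $n$ independent rows from $N(0,\Sigma)$ and normalize the columns, where the eigenvalues of $\Sigma$ lie in a fixed interval $[1/\Lambda_0,\Lambda_0]$. Suppose that $R/\log p\to\infty$, $R\le\sqrt n$ and $p\ge n/\sqrt R$. Then $X$ is $(R,\min\{n,p\})$-regular with probability tending to one.
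\end{lemma}

This includes $\Sigma_{ij}=\rho^{|i-j|}$ for any fixed $|\rho|<1$, as used in the experiments of \cite{HM}.

\section{Embedding Binary Quadratic Problems}\label{sec:embed}
Throughout this section $X$ is $(R,N)$-regular, and $R$ exceeds a constant that depends only on the penalties. We set $r=R^5$ and $K=\lceil N/R\rceil$, assume $N\ge r^{108}$, and fix a rational $q$ and a scale $w$ with
\begin{equation}\label{eq:q}
r^{18}N^{-1/2}\le q\le r^{-36},\qquad w=qr^{-12}.
\end{equation}
The problem to be embedded is given by a symmetric matrix $J\in[-1,1]^{m\times m}$, where $2\le m\le R$. Its objective is
\[
E_J(Y)=\sum_{a,b\in Y,\ a\le b}J_{ab},\qquad Y\subseteq[m].
\]
To treat all the penalties together, put
\[
\alpha=1+2\lambda_2,\qquad t=\sqrt{2\lambda_0/\alpha},\qquad\lambda=\frac{\lambda_1}{\alpha t},\qquad Q=\frac{G+2\lambda_2I}{\alpha}.
\]
The matrix $Q$ has unit diagonal. It is a convex combination of $G$ and $I$, so its principal submatrices of order at most $K$ have eigenvalues in $[1/R,R]$. Let $H=Q_{[N][N]}-I$.

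\subsection{Choosing the Columns}
We choose a set $M=\{i_1,\dots,i_m\}$ of columns to represent the binary variables, and a set $S$ of columns that will always be selected. We identify $a\in[m]$ with $i_a\in M$. The interactions on $M$ after refitting $S$ are the entries of the Schur complement
\[
A=Q_{MM}-Q_{MS}Q_{SS}^{-1}Q_{SM}.
\]

\begin{quote}
\textbf{Subroutine 1: Column selection}
\begin{enumerate}[leftmargin=*]
\item Form a graph $\Gamma$ on $[N]$ by joining $i$ and $j$ when $|H_{ij}|\ge1/(r\sqrt N)$. Pick $j_0$ uniformly among the vertices of degree at least $N/(2r)$. Draw $i_1,\dots,i_m$ independently and uniformly from its neighbors.
\item For each pair $f=\{a,b\}\subseteq[m]$, let
\[
\chi_f(j)=\sign(H_{ja}H_{jb}),\qquad\kappa_f=\sum_{j\in[N]}|H_{ja}H_{jb}|.
\]
Set $\theta_f=r^{-12}J_{ab}/\kappa_f$ if $\kappa_f\ge r^{-8}$, and $\theta_f=0$ otherwise.
\item Place each $j\in[N]$ in $S$ independently, with probability $\pi_j=q\big(1-\sum_f\theta_f\chi_f(j)\big)$.
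\end{enumerate}
\end{quote}
Since $|\theta_f|\le r^{-4}$, every $\pi_j$ lies in $[q/2,3q/2]$.

\begin{lemma}\label{lem:columns}
With probability at least $1/2$, the output of Subroutine 1 has the following properties.
\begin{enumerate}[label=(\alph*)]
\item The $i_a$ are distinct, $S\cap M=\emptyset$, and $1\le|S|\le3qN$.
\item For distinct $a,b\in M$, we have $|A_{ab}-wJ_{ab}|\le w/r^2$ and $|Q_{ab}|\le w/r^3$.
\item For $a\in M$, we have $r^2w\le1-A_{aa}\le qr^3$ and $\|Q_{Sa}\|^2\le qr^2$.
\item No $j\in[p]$ satisfies $|Q_{ja}|\ge r^{-5}$ for two different $a\in M$.
\end{enumerate}
\end{lemma}
These properties can be checked in polynomial time, so we repeat the subroutine until they hold.

\subsection{Choosing the Response}
Let $T=S\cup M$, so that $|T|\le4qN\le K/2$. Define a vector $\bar x$ supported on $T$ by
\[
\bar x_j=r^4\quad(j\in S),\qquad\bar x_a=\sqrt{(1+2wJ_{aa})/A_{aa}}\quad(a\in M).
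\]
When $\lambda_1=\lambda_2=0$, the response is simply $tX\bar x$. Otherwise we must offset the shrinkage on $T$ without attracting other columns.

\begin{lemma}\label{lem:dual}
For every $\xi\in\R^T$, there is a vector $z\in\R^n$ such that
\[
X_T^Tz=\xi,\qquad\|z\|\le\sqrt r\,\|\xi\|,\qquad\max_{j\notin T}|X_j^Tz|\le r\|\xi\|/\sqrt{\lfloor K/2\rfloor}.
\]
\end{lemma}
Such a $z$ is found by minimizing $\|z\|^2$ subject to the linear constraints.

\begin{quote}
\textbf{Algorithm 1: Embedding}
\begin{enumerate}[leftmargin=*]
\item Repeat Subroutine 1 until properties (a)--(d) hold.
\item Compute $z$ as in Lemma~\ref{lem:dual} for $\xi=\big((2\lambda_2/\alpha)\bar x+\lambda\one_T\big)_T$.
\item Return $y=t(X\bar x+\alpha z)$.
\end{enumerate}
\end{quote}

Any response determines a unique $x^\circ$ supported on $T$ and a unique $g$ supported outside $T$ through
\begin{equation}\label{eq:decomp}
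X^Ty/(\alpha t)=Qx^\circ+\lambda\one_T+g .
\end{equation}
We call the response \emph{admissible} if
\[
\|x^\circ-\bar x\|_\infty\le w/r^2,\qquad\|g\|_\infty\le r^{-11},\qquad\|y\|^2\le\lambda_0K/2 .
\]

\begin{lemma}\label{lem:adm}
Algorithm 1, run with polynomially many bits of precision, returns an admissible response in expected polynomial time. If $\epsilon\sim N(0,\sigma^2I)$ with $\sigma^2\le\lambda_0w^2r^{-10}/\log p$, then $y+\epsilon$ is admissible with probability at least $1-2/p-2/n$.
\end{lemma}

\subsection{The Resulting Landscape}
\begin{theorem}\label{thm:embed}
In the setting of this section, suppose that $S$ and $M$ satisfy (a)--(d) and that $y$ is admissible. Then there are a number $F_0$ and vectors $\beta^Y$ with support $T\setminus Y$, one for each $Y\subseteq M$, such that:
\begin{enumerate}
\item $\beta^Y$ is the unique minimizer of $F$ among vectors with its support, and
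\[
\big|F(\beta^Y)-F_0-2\lambda_0wE_J(Y)\big|\le2\lambda_0w/r .
\]
\item Every $\beta$ whose support is not of this form has $F(\beta)\ge F_0+\lambda_0/(4r)$. In particular, it is worse than every $\beta^Y$.
\item Every $\beta^Y$ is a PSI($k$) minimum for all $k\ge1$.
\item For all $k\ge1$, every FSI($k$) minimum is one of the $\beta^Y$.
\end{enumerate}
\end{theorem}

\begin{remark}
It is stated in \cite{HM} that both swap hierarchies reach the global minimizers when $k$ is large. This holds for full swaps. Part 3 shows that it fails for partial swaps on every design covered here. All $2^m$ points pass the partial swap test, including the one that maximizes $E_J$.
\end{remark}

\section{Hardness Results}
\begin{theorem}\label{thm:clique}
Let $X$ be as in Section~\ref{sec:embed}. Given a graph on $m-1<R$ vertices and an integer $1\le s<m$, one can compute $J$ in polynomial time so that the following hold for every admissible response.
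\begin{enumerate}
\item If the graph has an $s$-clique, then one can be read from the support of any FSI($k$) minimum, for any $k\ge1$. Moreover, $\beta^\emptyset$ is not such a minimum.
\item Otherwise, $\beta^\emptyset$ is the unique global minimizer.
\end{enumerate}
\end{theorem}
Thus the reduction also applies to deciding whether a given point is optimal. With the smallest $q$ in \eqref{eq:q}, the vectors $\beta^Y$ have at most $4R^{90}\sqrt N$ nonzeros.

\begin{theorem}\label{thm:hard}
Let $c=1/2000$, and let $p$ and the bit length of the design be polynomially bounded in $n$. Say that a randomized polynomial-time algorithm \emph{solves} a design if, for every $y$, it returns an FSI(1) minimum (for example, a global minimizer) with probability at least $1/2$.
\begin{enumerate}
\item \textbf{Every wide design.} Take any sequence of designs, one for each large $n$, with unit columns and sparse eigenvalues of order $\lceil n^{1-c}\rceil$ in $[1/\Lambda,\Lambda]$, where $\Lambda\le n^c$ and $p\ge3\Lambda n$. If an algorithm solves these designs, then $\mathrm{NP}\subseteq\mathrm{P/poly}$. If they can also be generated in polynomial time, then $\mathrm{NP}=\mathrm{RP}$.
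\item \textbf{Gaussian designs.} Draw $X$ as in Lemma~\ref{lem:gauss}, with $p\ge n^{1-c}$ and $\Sigma$ computable in polynomial time. If an algorithm solves $X$ with probability bounded away from zero, then $\mathrm{NP}=\mathrm{RP}$.
\item \textbf{Perturbed designs.} Let $\lambda_1=\lambda_2=0$ and $n^{1-c/3}\le p\le n^{1+c/3}$. Let $X_0$ be any sequence of matrices with columns of norm at most one. Put $Z=X_0+\rho W$, where $W$ has independent $N(0,1/n)$ entries and $n^{-c/3}\le\rho\le1$. If, with probability bounded away from zero, an algorithm solves $Z$ by returning global minimizers, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{enumerate}
\end{theorem}
Part 3 allows arbitrary correlations in $X_0$. The columns of $Z$ need not be normalized, since the pure $L_0$ problem is invariant under column scaling. All three parts also apply to the cardinality-constrained problem, because solving it for each model size solves Problem~\eqref{eq:main}.

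\begin{remark}\label{rem:bounded}
Suppose that a full swap may delete at most $k$ variables in total. The proof of Theorem~\ref{thm:clique} shows that, with $k=s+1$, the point $\beta^\emptyset$ admits an improving swap exactly when the graph has an $s$-clique. On the designs in parts 1 and 2 of Theorem~\ref{thm:hard}, a single swap step is therefore as hard as detecting a $(k-1)$-clique on $n^c$ vertices, which is W[1]-hard in $k$ \cite{DF}.
\end{remark}

We next let the response come from a linear model. We use the following consequence of the randomized exponential time hypothesis \cite{IPZ}: no bounded-error algorithm solves \textsc{Clique} on $m$ vertices in time $2^{o(m)}$.

\begin{theorem}\label{thm:noise}
Draw $X$ as in part 2 of Theorem~\ref{thm:hard}, with $n\le p\le n^{O(1)}$. Let $\lambda_1=\lambda_2=0$ and $\sigma^2=\lambda_0/(\log n)^{1600}$, and fix $\delta>0$. Under the randomized exponential time hypothesis, no polynomial-time algorithm has the following property for all large $n$. With probability at least $\delta$ over $X$, for every $\beta^\dagger$ with at most $n/\log n$ nonzeros, it returns an FSI(1) minimum for $y\sim N(X\beta^\dagger,\sigma^2I)$ with probability at least $\delta$.
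\end{theorem}

\section{Conclusion}
A wide design with bounded sparse eigenvalues of nearly linear order must have many small correlations, and refitting can combine them into any desired pattern of interactions. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, a polynomial-time guarantee of exact best subset selection on such a design must therefore restrict the response or its relation to the penalty. We do not know whether sparse eigenvalue bounds of an arbitrary polynomial order suffice for hardness. Our method also says nothing about coefficient vectors chosen independently of the design.

\appendix
\section{Appendix: Proofs and Technical Details}

\subsection{Proof of Lemma~\ref{lem:wide}}
Let $N=\lceil2\Lambda n\rceil\le3\Lambda n$. Any $K$ columns are linearly independent, so $K\le n$. Thus $R\ge\Lambda$ and $N/R\le K$, which gives condition (i).

The matrix $G_{[N][N]}$ has trace $N$ and rank at most $n$. Its squared entries therefore sum to at least $N^2/n\ge2\Lambda N$.

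For $i\in[N]$, let $D\subseteq[N]$ index the $K$ largest entries of row $i$ in absolute value, with $i\in D$. Then
\[
\sum_{j\in D}G_{ij}^2=(G_{DD}^2)_{ii}\le\|G_{DD}\|\,G_{ii}\le\Lambda .
\]
Each remaining entry of the row is thus at most $\sqrt{\Lambda/K}$ in absolute value. Over all rows, the squares of the remaining entries sum to at least $\Lambda N$. Their absolute values consequently sum to at least $N\sqrt{\Lambda K}\ge N^{3/2}/R$. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}
For $d\le n$, the singular values of an $n\times d$ standard Gaussian matrix lie in $[\sqrt n-\sqrt d-u,\sqrt n+\sqrt d+u]$ with probability at least $1-2e^{-u^2/2}$ \cite{DS}.

Let $Z$ be the design before normalization, $N=\min\{n,p\}$ and $K=\lceil N/R\rceil$. We have $K\log p=o(n)$. By a union bound, with probability $1-o(1)$ all sets of at most $K$ columns of $Z$ have singular values in $[\frac12\sqrt{n/\Lambda_0},2\sqrt{n\Lambda_0}]$. The sparse eigenvalues of $X$ then lie in $[1/(16\Lambda_0^2),16\Lambda_0^2]$, which gives (i).

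Given $Z_i$, the variable $\langle X_i,Z_j\rangle$ with $j\ne i$ is Gaussian with variance at least $1/\Lambda_0$. Its absolute value is below $R^{-1/2}$ with probability at most $\sqrt{\Lambda_0/R}$. By Markov's inequality, with probability $1-o(1)$ this happens for at most half of the ordered pairs in $[N]$. Since $N\ge n/\sqrt R$, the sum in (ii) is then at least
\[
\frac{N^2}{4}\cdot\frac{R^{-1/2}}{2\sqrt{n\Lambda_0}}\ge\frac{N^{3/2}R^{-3/4}}{8\sqrt{\Lambda_0}}\ge\frac{N^{3/2}}R .\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:columns}}
We show that each required event fails with a probability that tends to zero as $r\to\infty$. Recall that $m\le r^{1/5}$. Let $h_i$ be column $i$ of $H$.

\textbf{Step 1: The graph is dense.} Split $[N]$ into at most $R$ blocks of size at most $K$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, so $\|H+I\|\le R^2$. It follows that
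\begin{equation}\label{eq:H}
\|H\|\le R^2\le r,\qquad\|h_i\|^2\le\big((H+I)^2\big)_{ii}\le R^2\le r .
\end{equation}
Regularity gives $\sum_{i,j}|H_{ij}|\ge N^{3/2}/(\alpha R)$. Non-edges contribute at most $N^{3/2}/r$, which is less than half of this bound. By Cauchy--Schwarz and \eqref{eq:H}, the number of ordered adjacent pairs is at least $N^2/(4\alpha^2R^4)\ge N^2/r$. Hence at least $N/(2r)$ vertices have degree at least $N/(2r)$.

Given $j_0$ and all indices other than $i_b$, each value of $i_b$ has probability at most $2r/N$. For any vector $v$ determined by this conditioning,
\begin{equation}\label{eq:spread}
\E\,v_{i_b}^2\le2r\|v\|^2/N .
\end{equation}

\textbf{Step 2: Common neighbors.} If $i$ and $j$ have $d$ common neighbors in $\Gamma$, then $\Pr(i_a=i,\,i_b=j)\le d(2r/N)^3$. Thus $i_a$ and $i_b$ have fewer than $Nr^{-6}$ common neighbors with probability at most $8r^{-3}$. Outside an event of probability $8m^2r^{-3}$, every pair has at least $Nr^{-6}$ common neighbors, and so $\kappa_f\ge r^{-8}$ for all $f$.

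\textbf{Step 3: Properties (a) and (d).} Call $i,j\in[p]$ \emph{partners} if $|Q_{ij}|\ge r^{-5}$. Each index is its own partner. If $j\in D$ and $|D|\le K$, then $\sum_{i\in D}Q_{ij}^2\le r$. Since $K>r^{11}$, each index has at most $r^{11}$ partners, and shares a partner with at most $r^{22}$ indices. So two of the $i_a$ share a partner with probability at most $2m^2r^{23}/N$. This gives (d) and distinctness.

Given $M$, we have $\Pr(S\cap M\ne\emptyset)\le2qm$. On the event of Step 2, the expected number of neighbors of $i_a$ in $S$ is at least $qNr^{-6}/2\ge r^{12}$. By Chebyshev's inequality we may assume that $|S|\le3qN$ and that each $i_a$ has at least $qNr^{-6}/4$ neighbors in $S$. This gives (a).

Put $\gamma_a=(H_{ja})_{j\in S}$, which equals $Q_{Sa}$ when $S\cap M=\emptyset$. The count of neighbors also gives
\begin{equation}\label{eq:lev}
\|\gamma_a\|^2\ge qr^{-8}/4 .
\end{equation}

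\textbf{Step 4: The leading term.} Let $\delta_j$ indicate the event $j\in S$. For $a\ne b$ and $f\ne\{a,b\}$, define
\[
\zeta_{f,ab}=\sum_j\chi_f(j)H_{ja}H_{jb},\qquad\varphi_{ab}=\sum_j(\delta_j-\pi_j)H_{ja}H_{jb}.
\]
On the event of Step 2, the definition of $\pi$ yields
\begin{equation}\label{eq:lead}
\langle\gamma_a,\gamma_b\rangle=-wJ_{ab}+q\langle h_a,h_b\rangle-q\sum_{f\ne\{a,b\}}\theta_f\zeta_{f,ab}+\varphi_{ab}.
\end{equation}
We bound the second moments of the error terms without conditioning on that event.

At least one of $a,b$ lies outside $f$, say $b$. Then $\zeta_{f,ab}$ is entry $i_b$ of $H(\chi_f\circ h_a)$, where $\circ$ is the entrywise product. This vector does not depend on $i_b$ and has squared norm at most $r^3$. By \eqref{eq:spread}, $\E\zeta_{f,ab}^2\le2r^4/N$. The same argument gives this bound for $\E\langle h_a,h_b\rangle^2$ and $\E H_{ab}^2$. Applying \eqref{eq:spread} to each $h_j$ gives
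\[
\E\varphi_{ab}^2\le\E\sum_jH_{ja}^2H_{jb}^2\le2r^3/N .
\]
There are at most $m^4\le r$ such variables. With probability at least $1-2/r$, all of them are at most $r^3/\sqrt N\le w/r^3$ in absolute value, where we used \eqref{eq:q}. Then $|Q_{ab}|\le w/r^3$, and \eqref{eq:lead} gives
\begin{equation}\label{eq:first}
|H_{ab}-\langle\gamma_a,\gamma_b\rangle-wJ_{ab}|\le4w/r^3 .
\end{equation}

\textbf{Step 5: The remainder.} Condition on $M$. Then $\E\|\gamma_a\|^2\le2qr$. Because $H_{jj}=0$, the sum $\sum_i\delta_iH_{ji}H_{ia}$ is independent of $\delta_j$. Separating its mean and variance, we get
\[
\E\|H_{SS}\gamma_a\|^2\le2q\Big(\|H(\pi\circ h_a)\|^2+\sum_i\pi_iH_{ia}^2\|h_i\|^2\Big)\le8q^3r^3+4q^2r^2\le5q^2r^2 .
\]
With probability at least $1-7m/r$, every $a$ therefore satisfies $\|\gamma_a\|^2\le qr^2$ and $\|H_{SS}\gamma_a\|^2\le q^2r^3$.

From $Q_{SS}^{-1}=I-H_{SS}Q_{SS}^{-1}$ we obtain, for $a\ne b$,
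\[
A_{ab}=H_{ab}-\langle\gamma_a,\gamma_b\rangle+(H_{SS}\gamma_a)^TQ_{SS}^{-1}\gamma_b .
\]
Since $|S|\le K$, we have $\|Q_{SS}^{-1}\|\le r$. The last term is thus at most $q^{3/2}r^{7/2}\le wr^{-5/2}$ in absolute value. Together with \eqref{eq:first}, this proves (b).

Finally, $1-A_{aa}=\gamma_a^TQ_{SS}^{-1}\gamma_a$ lies between $\|\gamma_a\|^2/r$ and $r\|\gamma_a\|^2$. By \eqref{eq:lev}, it lies in $[wr^3/4,\,qr^3]$. This proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:dual}}
Let $K'=\lfloor K/2\rfloor$ and $v\in\R^p$. Split the indices outside $T$ into blocks $T_1,T_2,\dots$ of size $K'$, the last possibly smaller, in decreasing order of $|v_j|$. Then $\sum_{i\ge2}\|v_{T_i}\|\le\|v_{T^c}\|_1/\sqrt{K'}$. The sparse eigenvalue bounds give
\[
\|v_T\|\le\sqrt r\,\|X_{T\cup T_1}v_{T\cup T_1}\|\le\sqrt r\,\|Xv\|+r\|v_{T^c}\|_1/\sqrt{K'} .
\]
After multiplication by $\|\xi\|$, the right side is the support function of the compact convex set
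\[
\big\{X^Tz+u:\ \|z\|\le\sqrt r\|\xi\|,\ u_T=0,\ \|u\|_\infty\le r\|\xi\|/\sqrt{K'}\big\}.
\]
This function dominates $v\mapsto\langle\xi,v_T\rangle$. By separation, the set contains $\xi$ extended by zeros. \qed

\subsection{Proof of Lemma~\ref{lem:adm}}
For the exact output, \eqref{eq:decomp} holds with $x^\circ=\bar x$ and $g_j=X_j^Tz$ for $j\notin T$. We have $\|\xi\|\le2r^4\sqrt{|T|}\le4r^4\sqrt{qN}$ and $\lfloor K/2\rfloor\ge N/(4r)$. Hence
\[
\|g\|_\infty\le8r^{11/2}\sqrt q\le r^{-12},\qquad\|y\|^2\le72\alpha\lambda_0r^9qN\le\lambda_0K/32 .
\]

Now add a vector $\epsilon$ to $y$. The vector $x^\circ_T$ changes by $\Delta=Q_{TT}^{-1}X_T^T\epsilon/(\alpha t)$, and $g_j$ changes by $X_j^T\epsilon/(\alpha t)-Q_{jT}\Delta$. We have $\|Q_{TT}^{-1}\|\le r$, $\|X_T\|\le\sqrt r$, $\|Q_{jT}\|\le\sqrt r$ and $\alpha t\ge\sqrt{\lambda_0}$. So each of these $p$ changes is a linear functional of $\epsilon$ with norm at most $2r^2/\sqrt{\lambda_0}$.

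For the stated Gaussian noise, with probability at least $1-2/p$ all the changes are at most
\[
4r^2\sigma\sqrt{(\log p)/\lambda_0}\le4w/r^3 .
\]
With probability at least $1-2/n$, we also have $\|\epsilon\|^2\le2\sigma^2n\le\lambda_0K/32$, because $n\le RN$. Thus $y+\epsilon$ is admissible.

All three admissibility bounds hold with a factor of two to spare. Rounding errors in $\bar x$, $\xi$ and $t$ are amplified by at most a polynomial factor, so polynomially many bits suffice. The running time follows from Lemma~\ref{lem:columns} and the polynomial solvability of convex quadratic programs. \qed

\subsection{Proof of Theorem~\ref{thm:embed}}
Write $\beta=tx$ and $e=x-x^\circ$. By \eqref{eq:decomp}, $F(tx)/(2\lambda_0)$ differs by a constant from
\begin{equation}\label{eq:Phi}
\Phi(x)=\tfrac12\|e\|_Q^2-\langle g,e\rangle+\psi(x)+\tfrac12(\|x\|_0-|T|),\qquad\psi(x)=\lambda\Big(\|x\|_1-\sum_{j\in T}x_j\Big).
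\end{equation}
Define $F_0$ by $F(tx)=F_0+2\lambda_0\Phi(x)$. The function $\psi$ is nonnegative, and vanishes on nonnegative vectors supported in $T$.

Put $u=x^\circ_M$. Admissibility and property (c) give, for $a\in M$ and $j\in S$,
\begin{equation}\label{eq:u}
A_{aa}u_a^2=1+2wJ_{aa}+O(w/r^2),\qquad|u_a-1|\le r^{-32},\qquad x_j^\circ\ge r^3 .
\end{equation}
Also, $A\succeq I/2$ and its off-diagonal entries are at most $2w$ in absolute value. Whenever $\|x\|_0\le K/2$, the vector $e$ has at most $K$ nonzeros, and so
\begin{equation}\label{eq:re}
\|e\|^2\le r\|e\|_Q^2 .
\end{equation}

\textbf{Part 1.} Let $Y'=M\setminus Y$, and let $x^Y$ minimize $\|e\|_Q$ over vectors supported in $T\setminus Y$. Write $v=e_M$ for this minimizer. Eliminating the coordinates in $S$ gives
\[
\|e\|_Q^2=v^TAv,\qquad(Qe)_M=Av,\qquad v_Y=-u_Y,\qquad v_{Y'}=A_{Y'Y'}^{-1}A_{Y'Y}u_Y .
\]
Since $\|A_{Y'Y}u_Y\|\le4m^{3/2}w$, we obtain
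\begin{equation}\label{eq:v}
\|v_{Y'}\|\le rw,\qquad\|e\|_Q^2=u_Y^TA_{YY}u_Y+O(m^3w^2)\le2m .
\end{equation}
By \eqref{eq:u}--\eqref{eq:v}, $x^Y$ is positive on all of $T\setminus Y$, so $\psi(x^Y)=0$. As $\psi\ge0$ and $g_T=0$, the vector $x^Y$ uniquely minimizes $\Phi$ among vectors with this support. Finally, (b) and \eqref{eq:u} give
\[
\Phi(x^Y)=\tfrac12\sum_{a\in Y}(A_{aa}u_a^2-1)+\sum_{a<b\text{ in }Y}A_{ab}u_au_b+O(m^3w^2)=wE_J(Y)+O(m^2w/r^2).
\]
The error is at most $w/r$. We set $\beta^Y=tx^Y$.

\textbf{Part 2.} First assume $\|x\|_0\le K/2$. Let
\[
V=\Supp(x)\setminus T,\qquad D=S\setminus\Supp(x),\qquad Y=M\setminus\Supp(x),
\]
and suppose that $V\cup D\ne\emptyset$. By \eqref{eq:re},
\[
\langle g,e\rangle\le r^{-11}\sqrt{|V|}\,\|e\|\le\tfrac12r^{-10}\big(|V|+\|e\|_Q^2\big).
\]
Therefore
\begin{equation}\label{eq:lower}
2\Phi(x)\ge(1-r^{-10})\big(\|e\|_Q^2+|V|\big)-|D|-|Y| .
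\end{equation}
If $D\ne\emptyset$, then $\|e\|_Q^2\ge r^5|D|$, so $2\Phi(x)\ge1$. The same conclusion holds if $D=\emptyset$ and $\|e\|_Q^2+|V|\ge4m$.

In the remaining case, $D=\emptyset$, $1\le|V|\le4m$ and $\|e\|^2\le4mr$. Let $Y_1$ consist of those $a\in Y$ with $|Q_{ja}|\ge r^{-5}$ for some $j\in V$, and let $Y_0=Y\setminus Y_1$. Property (d) gives $|Y_1|\le|V|$.

Write $e=e'+e''$, where $e''$ is the restriction of $e$ to $Y_0$. For $a\in Y_0$, row $a$ of $Q$ restricted to $\Supp(e')$ has squared norm at most $qr^2+5mr^{-10}\le6mr^{-10}$. Hence
\[
|\langle e'',Qe'\rangle|\le2m\sqrt{6mr^{-10}}\sqrt{4mr}\le r^{-4}.
\]
By (b) and \eqref{eq:u}, $\|e''\|_Q^2\ge|Y_0|-r^{-4}$. Since $e'=-u$ on $Y_1$, the sparse eigenvalue bound gives $\|e'\|_Q^2\ge|Y_1|/(2r)$. Substituting into \eqref{eq:lower},
\[
2\Phi(x)\ge|V|-\Big(1-\frac1{2r}\Big)|Y_1|-4r^{-4}\ge\frac{|V|}{2r}-4r^{-4}\ge\frac1{4r}.
\]
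This proves the bound when $\|x\|_0\le K/2$, and in particular for $x=0$.

If $\|x\|_0>K/2$, then $F(tx)>\lambda_0K/2>F(0)$, so the bound holds again. The comparison with $\beta^Y$ follows from $|\Phi(x^Y)|\le2m^2w<1/(8r)$.

\textbf{Part 3.} Fix $x=x^Y$, which minimizes the convex part of $\Phi$ over its support. Consider a partial swap that changes $x$ to $x+h$. By Part 2, we need only treat the case where $h$ is supported in $M$. Then $h_a=-x_a$ for each removed index $a\notin Y$, while $h_a$ is an arbitrary nonzero number for each added index $a\in Y$.

Let $d_a=1-A_{aa}\ge r^2w$. Equations \eqref{eq:u} and \eqref{eq:v} give
\begin{align*}
(Qe)_a&=0\quad\text{and}\quad x_a^2\ge1+d_a-O(rw)&&\text{for }a\in M\setminus Y,\\
(Qe)_a^2&=\big(A_{aa}u_a+O(mw)\big)^2\le1-d_a+O(rw)&&\text{for }a\in Y.
\end{align*}
By (b), $Q_{MM}\succeq(1-w)I$. Since $\psi(x+h)\ge0=\psi(x)$,
\[
\Phi(x+h)-\Phi(x)\ge\sum_{a\text{ removed}}\frac{(1-w)x_a^2-1}{2}+\sum_{a\text{ added}}\Big((Qe)_ah_a+\frac{(1-w)h_a^2+1}{2}\Big).
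\]
Each term of the second sum is at least $\frac12\big(1-(Qe)_a^2/(1-w)\big)$. Every term in either sum is therefore at least $d_a/2-O(rw)>0$.

\textbf{Part 4.} Let $tx$ be an FSI($k$) minimum, and define $V,D,Y$ as in Part 2. By \eqref{eq:fsi}, $F(tx)\le F(0)$, so $\|x\|_0\le K/4$.

The point is also a CW minimum. With $\eta=-Qe+\lambda\one_T+g$, minimization in a single coordinate gives the conditions of \cite[Lemma 3]{HM}:
\[
\eta_j=\lambda\sign(x_j)\ \text{ and }\ |x_j|\ge1\quad\text{if }x_j\ne0,\qquad|\eta_j|\le\lambda+1\quad\text{if }x_j=0 .
\]
We bound $e_j(Qe)_j$ in each case.
\begin{itemize}
\item For $j\in V$, it equals $g_je_j-\lambda|e_j|$, which is at most $r^{-11}e_j^2$.
\item For $j\in T\cap\Supp(x)$, it equals $\lambda(1-\sign x_j)e_j$, which is nonpositive.
\item For $j\in D\cup Y$, we have $e_j=-x_j^\circ$ and $-(Qe)_j\le1$, so it is at most $x_j^\circ$.
\end{itemize}
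Summing and using \eqref{eq:u} and \eqref{eq:re},
\[
\|e\|^2/r\le(r^{-11}+r^{-3})\|e\|^2+2m .
\]
Thus $\|e\|^2\le4mr<r^6$, which forces $D=\emptyset$.

The support of $x^Y$ is now contained in that of $x$, so \eqref{eq:fsi} gives $\Phi(x)\le\Phi(x^Y)$. Part 2 implies $V=\emptyset$, and Part 1 implies $x=x^Y$. \qed

\subsection{Proof of Theorem~\ref{thm:clique}}
Use one binary variable $z_v$ for each vertex and an extra variable $z_0$, and let $Y$ be the set of variables equal to one. With $\tau=1/(4m)$, define $J$ by
\[
mE_J(Y)=(s-\tfrac12)z_0+\sum_vz_v\big(\tau(1-z_0)-z_0\big)+2\sum_{\{u,v\}\text{ a non-edge}}z_uz_v .
\]
Its entries lie in $[-1,1]$. Call $Y$ \emph{good} if it consists of $0$ and a clique with at least $s$ vertices.

Every nonempty $Y$ that is not good has an element whose deletion lowers $mE_J$ by at least $\tau$:
\begin{itemize}
\item If $0\notin Y$, delete any vertex.
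\item If $0\in Y$ and $Y$ contains a non-edge, delete one of its ends. The value drops by at least $1$.
\item If $Y$ consists of $0$ and a clique of size $d<s$, delete $0$. The value drops from $s-\frac12-d\ge\frac12$ to $\tau d\le\frac14$.
\end{itemize}
Since $\tau/m>2/r$, each such deletion strictly lowers $F(\beta^Y)$, by part 1 of Theorem~\ref{thm:embed}. It adds one column to the support, so it is allowed in \eqref{eq:fsi}. By part 4 of that theorem, every FSI($k$) minimum is $\beta^Y$ with $Y$ empty or good.

If there is no $s$-clique, no set is good, and $\beta^\emptyset$ is the unique global minimizer. If there is one, a good set $Y$ of size $s+1$ has $mE_J(Y)=-\frac12$. Then $F(\beta^Y)<F(\beta^\emptyset)$, and $\beta^Y$ is reached from $\beta^\emptyset$ by deleting $s+1$ columns and refitting. So $\beta^\emptyset$ is not an FSI($k$) minimum. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
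Take $R=\lfloor n^{3c}\rfloor$, so that $r^{108}=R^{540}\le n^{0.81}$. Given an instance of \textsc{Clique}, choose $n$ polynomially large so that the graph has fewer than $R$ vertices.

\textbf{Parts 1 and 2.} For large $n$, Lemma~\ref{lem:wide} or Lemma~\ref{lem:gauss} shows that $X$ is $(R,N)$-regular with $N\ge n^{1-c}\ge r^{108}$. In the Gaussian case this holds with probability $1-o(1)$. In Part 1 we need not know $\Lambda$, since every $N\le p$ in $[n,3n^{1+c}]$ satisfies (i), and (ii) can be tested.

Run Algorithm 1 with the matrix $J$ of Theorem~\ref{thm:clique}, giving up after a fixed number of rounds. Call the assumed algorithm, and accept only if its output yields an $s$-clique. This procedure never accepts a negative instance, and accepts a positive one with probability bounded away from zero. If the design can be generated or sampled efficiently, then $\mathrm{NP}=\mathrm{RP}$. Otherwise we supply it as advice, amplify, and fix the random bits to obtain $\mathrm{NP}\subseteq\mathrm{P/poly}$.

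\textbf{Part 3.} We project out a few columns to obtain a regular design, and then force these columns into the model. Put $c'=c/3$, $K_0=\lfloor n/\log^2n\rfloor$ and $n_0=\lfloor n^{1-2c'}\rfloor$. Each event below has probability $1-o(1)$.

All columns of $Z$ have norm at most $3$. For a set $D$ of at most $K_0$ columns, projecting $Z_D$ onto the orthogonal complement of the range of $(X_0)_D$ leaves a centered Gaussian matrix with at least $n-K_0$ rows. By the singular value bound in the proof of Lemma~\ref{lem:gauss} and a union bound,
\begin{equation}\label{eq:smooth}
\|Zv\|\ge\rho\|v\|/2\qquad\text{whenever }\|v\|_0\le K_0 .
\end{equation}

Next we sample columns, in the manner of \cite{RV}. Draw $n_0$ indices uniformly with replacement, independently of $W$. Let $S_0$ be their set, and let $P$ project onto the orthogonal complement of the range of $Z_{S_0}$. Put $B=(p/n_0)\log^2n$ and $C=ZZ^T+BI$.

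We use the matrix Chernoff bound \cite{Tro}. For independent positive semidefinite $n\times n$ matrices of norm at most $\mu$ whose means sum to $I$, it states that the sum dominates $I/2$ with probability at least $1-ne^{-1/(8\mu)}$. Apply it, given $Z$, to the matrices $n_0^{-1}C^{-1/2}(pZ_jZ_j^T+BI)C^{-1/2}$ for the sampled $j$, with $\mu=10/\log^2n$. For every $v$ orthogonal to the sampled columns, we get $B\|v\|^2\ge\frac12v^TCv$. Hence $\|PZ\|^2\le B$.

Let $X$ consist of the normalized vectors $PZ_j$ for $j\notin S_0$. By \eqref{eq:smooth}, the norms before normalization lie in $[\rho/2,3]$. The sparse eigenvalues of $X$ of order $K_0/2$ therefore lie in $[\rho^2/36,\,4B/\rho^2]\subseteq[1/R,R]$.

Let $N=\min\{n,p-|S_0|\}\ge n^{1-c'}/2$. For distinct $i,j\notin S_0$, condition on $Z_{S_0}$ and $Z_i$. Then $\langle X_i,Z_j\rangle$ is Gaussian with variance $\rho^2/n$, and $|\langle X_i,X_j\rangle|\ge|\langle X_i,Z_j\rangle|/3$. As in Lemma~\ref{lem:gauss}, at least half of the pairs among the first $N$ columns have $|\langle X_i,X_j\rangle|\ge\rho n^{-c'}/(3\sqrt n)$. This gives (ii), so $X$ is $(R,N)$-regular.

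Let $y'$ be the response that encodes the graph on $X$. Since $\lambda_1=\lambda_2=0$, it lies in the range of $P$. Set $y=y'+LZ\one_{S_0}$ with $L=\lceil n^2\sqrt{\lambda_0}\rceil$.

On the design $Z$, the vector $L\one_{S_0}$ has objective at most $\lambda_0(n_0+K/4)\le\lambda_0K_0/2$. So a global minimizer has at most $K_0/2$ nonzeros. If it omitted an index of $S_0$, then \eqref{eq:smooth} would give a residual of norm at least $L\rho/2-\|y'\|>\sqrt{\lambda_0K_0}$, which is impossible.

Its support therefore contains $S_0$. After minimizing over those coordinates, the remaining support is optimal for $(X,y')$. We conclude as in Part 1, with $X_0$ as advice. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}
Given a graph on $m-1$ vertices, take $n=\lceil\exp(m^{1/3})\rceil$ and $R=\lceil\log^3n\rceil\ge m$. For large $m$ we have $n\ge r^{108}$, and Lemma~\ref{lem:gauss} shows that $X$ is $(R,n)$-regular with probability $1-o(1)$.

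Use $q=r^{-36}$, so that $w=r^{-48}$, and take $J$ from Theorem~\ref{thm:clique}. Because $\lambda_1=\lambda_2=0$, Algorithm 1 returns $X\beta^\dagger$ with $\beta^\dagger=t\bar x$. This vector has at most $4qn\le n/\log n$ nonzeros.

The noise condition of Lemma~\ref{lem:adm} reads $\sigma^2\le\lambda_0r^{-106}/\log p$. It holds because $r^{106}\log p=O(\log^{1591}n)$. We may thus add Gaussian noise and call the assumed algorithm.

With probability at least $\delta^2-o(1)$, the noisy response is admissible and the algorithm returns an FSI(1) minimum. By Theorem~\ref{thm:clique}, this yields an $s$-clique whenever one exists, and the answer can be verified. A constant number of repetitions solves \textsc{Clique} in time $n^{O(1)}=2^{O(m^{1/3})}$, contradicting the hypothesis. \qed

\end{document}
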